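\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\T}{^\top}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\hierts}{\texttt{HierTS}}

\title{Hierarchical Bayesian Bandits with Self-Selected Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Thompson sampling (\hierts) solves $m$ similar bandit tasks of $n$ rounds each with $\tilde O(m\sqrt n)$ Bayes regret, for any interleaving of the tasks that depends only on past observations. We ask what happens when the interleaving also depends on the task parameters, as it does when users decide when to come back. In a linear bandit with two actions, one noisy bit per task, about a coordinate that affects no reward gap, makes the regret nearly linear. A bit with advantage of order $\sqrt{\log(mn)/m}$ is already harmful. In multi-armed bandits the loss is polynomial, and we find its exponent: for $n = m^\alpha$ and $\alpha \le 4$, the worst-case regret is $m\sqrt n \cdot n^{1/(1+\sqrt{1+2\alpha})}$. Finally, inflating the hyper-posterior covariance by about $m$, and the task covariance only logarithmically, restores $\tilde O(m\sqrt n)$ regret for every interleaving. No common inflation of the two covariances achieves this.
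\end{abstract}

\section{INTRODUCTION}

In a \emph{hierarchical Bayesian bandit} \citep{hong}, an agent faces $m$ bandit tasks whose parameters are drawn independently around an unknown \emph{hyper-parameter}. Every task carries information about the hyper-parameter, and so about the other tasks. A typical task is a user of a recommender system. \citet{hong} proposed hierarchical Thompson sampling (\hierts) for this model. For fixed dimension and covariances, they bounded its Bayes regret by $\tilde O(m\sqrt n)$, where $n$ is the number of rounds per task.

A distinctive feature of their result is that the \emph{schedule}, which says which task is served in which round, can be any function of the history. However, users know things about themselves that are not in the history. Enthusiasts arrive early, and dissatisfied users are slow to return. In this work, we let the schedule depend on the task parameters and change nothing else. The prior is correct, the tasks are conditionally i.i.d., and every task gets exactly $n$ rounds. An agent that solves each task separately is not affected at all. We ask how much an agent that pools the tasks can lose, and whether it has to.

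We make three contributions. First, we show that \hierts\ can lose everything. In a two-dimensional linear bandit, a schedule that sees one bit with advantage $\varepsilon$ per task causes regret $\tilde\Omega(\varepsilon mn)$ once $\varepsilon^2 m$ exceeds a multiple of $\log(mn)$. For $n$ polynomial in $m$, the loss is subpolynomial when $\varepsilon^2 m = o(\log m)$. So the more tasks there are, the less self-selection is tolerated. Second, in multi-armed bandits with $n \le m^4$, we prove upper and lower bounds with the same exponent. The regret is $mn^{\beta}$, where $\beta$ rises from $3/4$ to $1$ as the tasks become more numerous. Third, we repair the algorithm. \citet{hong} split the posterior covariance into a task part and a hyper-parameter part in their analysis. We show that the algorithm should use this split too. Inflating the two parts by different factors gives $\tilde O(m\sqrt n)$ regret, while any single factor can be worse by about $\sqrt m$.

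Section~\ref{sec:setting} defines the schedules and Section~\ref{sec:algorithm} the algorithm. Section~\ref{sec:ideas} explains the main ideas, and Section~\ref{sec:bounds} states the regret bounds. We discuss prior work in Section~\ref{sec:related}. The proofs of the bounds are in the appendix.

\section{SETTING}
\label{sec:setting}

We write $[m] = \{1,\dots,m\}$, $\|a\|_M^2 = a\T M a$, and $y_+ = \max\{y,0\}$. The largest eigenvalue of $M$ is $\lambda_1(M)$, and $\Phi$ is the standard normal distribution function. We assume $m,n \ge 2$ and let $\iota = \log(mn)$. A tilde in $\tilde O$ or $\tilde\Omega$ hides logarithmic factors.

The action set $\cA$ is a compact subset of the unit ball in $\mathbb{R}^d$. In round $t \in [mn]$, the agent is given a task $S_t \in [m]$, takes an action $A_t \in \cA$, and observes a reward $Y_t$. The model is
\[
  \mu_* \sim \cN(\mu_q,\Sigma_q), \qquad
  \theta_s \mid \mu_* \sim \cN(\mu_*,\Sigma_0), \qquad
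  Y_t = A_t\T\theta_{S_t} + \sigma\eta_t,
\]
where the deviations $\xi_s = \theta_s - \mu_*$ are independent and the $\eta_t$ are independent standard normals. The agent knows $\mu_q$, $\sigma$, and the positive definite matrices $\Sigma_q$ and $\Sigma_0$. Let $\Theta = (\mu_*,\theta_1,\dots,\theta_m)$ and $r^2 = \E\max_s\|\theta_s\|_2^2$. The \emph{Bayes regret} is
\[
  \BR(m,n) = \E\sum_{t=1}^{mn}\Big(\max_{a\in\cA} a\T\theta_{S_t} - A_t\T\theta_{S_t}\Big).
\]

A \emph{schedule} picks $S_t$ so that each task is served exactly $n$ times. It may use private randomness and the history $H_t$ of earlier tasks, actions, and rewards. It sees neither future noise nor the future random draws of the agent. We consider three nested classes.
\begin{itemize}
\item An \emph{ignorable} schedule uses nothing else. This is the sequential setting of \citet{hong}.
\item An \emph{$\varepsilon$-informed} schedule, for $\varepsilon \in (0,1]$, also sees signals $U_1,\dots,U_m \in \{\pm1\}$ that are independent given $\Theta$ and satisfy $|\E[U_s\mid\Theta]| \le \varepsilon$.
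\item An \emph{informed} schedule sees $\Theta$.
\end{itemize}
The two baselines of \citet{hong} run Thompson sampling separately in each task, with prior $\cN(\mu_*,\Sigma_0)$ or $\cN(\mu_q,\Sigma_q+\Sigma_0)$. Their regret is the same under all schedules.

\section{ALGORITHM}
\label{sec:algorithm}

Let $G_{s,t} = \sigma^{-2}\sum A_\ell A_\ell\T$ and $B_{s,t} = \sigma^{-2}\sum A_\ell Y_\ell$, with sums over the rounds $\ell<t$ of task $s$. Define
\begin{align*}
  \tilde\Sigma_{s,t} &= (\Sigma_0^{-1}+G_{s,t})^{-1}, &
  \tilde\mu_{s,t}(\mu) &= \tilde\Sigma_{s,t}(\Sigma_0^{-1}\mu + B_{s,t}), \\
  \bar\Sigma_t &= \Big(\Sigma_q^{-1}+\sum_s W_{s,t}\Big)^{-1}, &
  \bar\mu_t &= \bar\Sigma_t\Big(\Sigma_q^{-1}\mu_q+\sum_s\Sigma_0^{-1}\tilde\Sigma_{s,t}B_{s,t}\Big),
\end{align*}
where $W_{s,t} = \Sigma_0^{-1}-\Sigma_0^{-1}\tilde\Sigma_{s,t}\Sigma_0^{-1}$. Under an ignorable schedule, the first line is the posterior of $\theta_s$ given $\mu_*=\mu$, and the second is the \emph{hyper-posterior} of $\mu_*$ \citep[Section 4.2]{hong}.

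We study the algorithm $\hierts(\kappa_0,\kappa_q)$ with inflation factors $\kappa_0,\kappa_q\ge1$. In round $t$, with $s=S_t$, it samples and acts as
\[
  \mu_t \sim \cN(\bar\mu_t,\kappa_q\bar\Sigma_t), \qquad
  \vartheta_t \sim \cN(\tilde\mu_{s,t}(\mu_t),\kappa_0\tilde\Sigma_{s,t}), \qquad
  A_t \in \arg\max_{a\in\cA} a\T\vartheta_t.
\]
The original \hierts\ is $\hierts(1,1)$. Given the past, $\vartheta_t$ is Gaussian with mean $\hat\mu_t=\tilde\mu_{s,t}(\bar\mu_t)$ and covariance $\hat\Sigma_t$, where
\begin{equation}
  \|a\|_{\hat\Sigma_t}^2 = \kappa_0\|a\|_{\tilde\Sigma_{s,t}}^2 + \kappa_q\|\Sigma_0^{-1}\tilde\Sigma_{s,t}a\|_{\bar\Sigma_t}^2.
  \label{eq:split}
\end{equation}
For $\kappa_0=\kappa_q=1$, this is the total variance decomposition in Lemma 2 of \citet{hong}.

\section{KEY IDEAS IN OUR ANALYSES}
\label{sec:ideas}

Under an informed schedule, the formulas above are no longer posteriors, so $\vartheta_t$ and $\theta_{S_t}$ need not have the same law given the history. We therefore track the error of $\bar\mu_t$ directly.

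\subsection{Error of the Hyper-Posterior}

For $s=S_t$, let
\[
  \phi_t=\Sigma_0^{-1}\tilde\Sigma_{s,t}A_t, \qquad
  v_t=\sigma^2+\|A_t\|_{\tilde\Sigma_{s,t}}^2, \qquad
  e_t=Y_t-A_t\T\tilde\mu_{s,t}(\mu_*).
\]
The \emph{innovation} $e_t$ is the prediction error of an agent that knows $\mu_*$. The next lemma is the Kalman filter update in our notation.

\begin{lemma}
\label{lem:innovation}
For any schedule, $W_{S_t,t+1}=W_{S_t,t}+\phi_t\phi_t\T/v_t$ and
\[
  g_t := \bar\Sigma_t^{-1}(\bar\mu_t-\mu_*) = \Sigma_q^{-1}(\mu_q-\mu_*)+\sum_{\ell<t}\phi_\ell e_\ell/v_\ell.
\]
\end{lemma}
\begin{proof}
By the Sherman--Morrison formula, round $t$ subtracts $\tilde\Sigma_{s,t}A_tA_t\T\tilde\Sigma_{s,t}/v_t$ from $\tilde\Sigma_{s,t}$ and adds $\tilde\Sigma_{s,t}A_te_t/v_t$ to $\tilde\mu_{s,t}(\mu_*)$. The first fact gives the first claim. The second gives the other claim, because task $s$ contributes $\Sigma_0^{-1}\tilde\Sigma_{s,t}B_{s,t}-W_{s,t}\mu_*=\Sigma_0^{-1}(\tilde\mu_{s,t}(\mu_*)-\mu_*)$ to $g_t$.
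\end{proof}

Since $W_{s,t}\preceq\Sigma_0^{-1}$, the precision $\bar\Sigma_t^{-1}$ is $O(m)$ for any $n$. Under an ignorable schedule, $g_t$ is a martingale of size $O(\sqrt m)$. An $\varepsilon$-informed schedule can give it a drift of order $\varepsilon$ per task. This moves $\bar\mu_t$ by about $\varepsilon\sqrt m$ standard deviations. The agent then stops taking the actions that would expose the error.

\subsection{Two Widths and Two Variance Sums}

The same bound on $W_{s,t}$ limits the damage. We show that no schedule moves $\bar\mu_t$ by more than $\tilde O(\sqrt m)$ standard deviations, while $\tilde\mu_{s,t}(\mu_*)$ stays within $\tilde O(1)$ standard deviations of $\theta_s$. Summed over all rounds, the two variances in \eqref{eq:split} are $\tilde O(m)$ and $\tilde O(1)$, respectively. So the large confidence width belongs to the small variance sum. With $\kappa_0=\tilde O(1)$ and $\kappa_q=\tilde O(m)$, both terms in \eqref{eq:split} sum to $\tilde O(m)$, as if nothing was inflated.

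\section{REGRET BOUNDS}
\label{sec:bounds}

We first quantify the failure of \hierts\ in linear and multi-armed bandits. Then we analyze the repair and show that its form is necessary.

\subsection{Linear Bandit}

For $h\in(0,1]$, let $\cI_h$ be the instance with
\[
  d=2,\quad \mu_q=0,\quad \Sigma_q=\Sigma_0=I_2,\quad \sigma=1/2,\quad \cA=\{(1,h)/2,\ (1,-h)/2\}.
\]
This is an A/B test in which user $s$ has baseline $\theta_{s,1}/2$ and treatment effect $h\theta_{s,2}$. Every agent has regret $O(hmn)$ in it.

\begin{theorem}[Collapse]
\label{thm:collapse}
There is a universal constant $c>0$ with the following property. If
\[
  \kappa_q\iota\le c\,\varepsilon^2m \qquad\text{and}\qquad \frac1m\le h^2\le\frac{c\,\varepsilon^2}{\kappa_0\iota},
\]
then $\hierts(\kappa_0,\kappa_q)$ has $\BR(m,n)\ge c\,hmn$ in $\cI_h$ under some $\varepsilon$-informed schedule. The law of each signal $U_s$ depends only on $\sign(\theta_{s,1})$.
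\end{theorem}

The schedule is a form of differential attrition. After one visit, users with a high baseline are slightly more likely to return soon if they were shown the first action. Users with a low baseline are slightly more likely to do so if they were shown the second. The proof computes the resulting drift in Lemma~\ref{lem:innovation}, and then shows that half of the users are never shown the first action.

For the original \hierts\ and the largest allowed $h$, the regret is $\Omega(\varepsilon mn/\sqrt\iota)$. This holds for horizons up to $e^{c\varepsilon^2m}/m$. The next theorem shows that much weaker signals are harmless.

\begin{theorem}[Stability]
\label{thm:stable}
Fix any instance and agent. Let $B\in(0,2mnr]$ bound the Bayes regret under all ignorable schedules. Then under all $\varepsilon$-informed schedules,
\[
  \BR(m,n)\le B\exp\Big(\varepsilon^2m+2\sqrt{\varepsilon^2m\log(2mnr/B)}\Big).
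\]
\end{theorem}

Take $n=m^\alpha$ with $\alpha>2$, and take $B$ from Theorem 3 of \citet{hong}. If $\varepsilon^2m=o(\log m)$, the regret of \hierts\ is at most $m^{1+o(1)}\sqrt n$. If $\varepsilon^2m\ge\iota/c$, it can be $\Omega(\sqrt m\,n)$, which is polynomially larger. So the critical strength of self-selection is of order $\sqrt{\log m/m}$.

\subsection{Gaussian Bandit}

In the $K$-armed Gaussian bandit, $\cA$ is the standard basis of $\mathbb{R}^K$. We take $\mu_q=0$, $\Sigma_q=\sigma_q^2I_K$, $\Sigma_0=I_K$, and $\sigma=1$. The arms are independent and share no baseline, so the mechanism of Theorem~\ref{thm:collapse} is absent. The schedule can still serve atypical tasks first.

\begin{theorem}[Exact exponent]
\label{thm:mab}
Let $\alpha\in(0,4]$, $n=\lceil m^\alpha\rceil$, and
\[
  \beta=\frac12+\frac1{1+\sqrt{1+2\alpha}}.
\]
\begin{enumerate}
\item[(a)] For any fixed $K$ and $\sigma_q$, \hierts\ has $\BR(m,n)\le mn^{\beta+o(1)}$ as $m\to\infty$, uniformly over informed schedules.
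\item[(b)] For any $\delta>0$, there are $K$ and $\sigma_q$ such that, for all large $m$, \hierts\ has $\BR(m,n)\ge mn^{\beta-\delta}$ under some informed schedule.
\end{enumerate}
\end{theorem}

For example, $\beta=\sqrt3/2$ when $n=m$. The exponent balances two quantities. Let $L=\sqrt{2\log m}$. By serving a few extreme tasks first, the schedule lowers the estimate of one arm by about $L$. It then serves tasks in which this arm is optimal and lies $xL$ above its population mean. These tasks supply $m^{1-x^2}n$ rounds. The agent needs $e^{(1+x)^2L^2/2}=m^{(1+x)^2}$ rounds to try the arm again. The two counts agree when $\alpha=2x+2x^2$, and their common value is $mn^\beta$. Part (a) shows that no schedule does better, even one that reacts to the reward noise.

\subsection{Inflated Hyper-Posterior}

Let $v_0=\sigma^2+\lambda_1(\Sigma_0)$, $\chi=\min\{d,\log(2|\cA|)\}$, and $\bar W=(\Sigma_0+\sigma^2I_d/n)^{-1}$. We measure what can be learned about one task, and about the hyper-parameter, by
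\[
  \gamma_0=\log\det(I_d+n\sigma^{-2}\Sigma_0), \qquad \gamma_q=\log\det(I_d+m\Sigma_q\bar W).
\]

\begin{theorem}[Regret under self-selection]
\label{thm:repair}
There is a universal constant $C$ with the following property. Let
\[
  \kappa_0\ge C(d+\gamma_0+\iota), \qquad \kappa_q\ge C(d+\gamma_q+m\gamma_0+\iota).
\]
Then under any informed schedule, $\hierts(\kappa_0,\kappa_q)$ has
\[
  \BR(m,n)\le C\sqrt{\chi v_0\,mn\,(\kappa_0m\gamma_0+\kappa_q\gamma_q)}+Cr\Big(1+\gamma_q\sqrt{\kappa_q(\chi+\iota)}\Big).
\]
Under an $\varepsilon$-informed schedule, the condition on $\kappa_q$ can be replaced by $\kappa_q\ge C(d+\varepsilon^2m+\iota)$.
\end{theorem}

The proof builds one confidence ellipsoid for each term of \eqref{eq:split}, shows that $\vartheta_t$ is optimistic with constant probability, and sums the two variances separately.

With the smallest allowed factors, the leading term is
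\[
  \tilde O\Big(\sqrt{\chi v_0\,d\,mn\,(m\gamma_0+d)}\Big).
\]
Since $\gamma_0=\tilde O(d)$, it is $\tilde O(m\sqrt n)$ in fixed dimension. The benefit of the hierarchy survives the inflation. The hyper-prior enters the leading term only through a logarithm. As $\Sigma_0\to0$, we have $\gamma_0\to0$, and the term becomes that of one task with $mn$ rounds. When $n\lambda_1(\Sigma_0)\ge\sigma^2d$, the term exceeds the bound in Theorem 3 of \citet{hong} by at most a factor of $\tilde O(\sqrt\chi)$. For large action sets, this is the usual $\sqrt d$ of frequentist Thompson sampling.

\subsection{Tightness of the Inflation}

Theorems~\ref{thm:collapse} and~\ref{thm:repair} both place the required $\kappa_q$ at $\varepsilon^2m$, up to logarithmic factors. The standard way to make Thompson sampling robust is to inflate the whole covariance by one factor. That does not work here.

\begin{corollary}
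\label{cor:single}
Let $n\ge m^2$. For any $\kappa\ge1$, which may depend on $m$ and $n$, there are an $h$ and an informed schedule under which $\hierts(\kappa,\kappa)$ has $\BR(m,n)=\Omega(m^{3/2}\sqrt{n/\iota})$ in $\cI_h$.
\end{corollary}

This bears on the frequentist extension suggested in Section 5.4 of \citet{hong}. Once $\Theta$ is fixed, an informed schedule is a randomized function of the history. A frequentist bound for all such schedules, with polynomial dependence on the largest parameter norm, could be averaged over the prior. Therefore no such bound of order $\tilde O(m\sqrt n)$ holds for \hierts, with or without a common inflation. In contrast, the proof of Theorem~\ref{thm:repair} for informed schedules uses the prior only to bound norms of the parameters.

\section{RELATED WORK}
\label{sec:related}

The closest work is \citet{hong}, from which we take the model, the algorithm, and the variance decomposition. \citet{guan} sharpened their bounds. Related algorithms were analyzed by \citet{kveton}, \citet{basu}, and \citet{wan}. These analyses rely on the hyper-posterior being a true posterior. To our knowledge, schedules that depend on the task parameters have not been studied for these algorithms.

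Frequentist multi-task bounds allow arbitrary schedules. \citet{gang} use one confidence ellipsoid for the stacked task parameters, which costs a factor of $\sqrt m$. \citet{sessa} remove this factor when the coupling between tasks is very weak or very strong. Their width is a single multiplier of the posterior standard deviation, and it remains of order $\sqrt m$ at a constant coupling. For tasks that are not nearly identical, they obtain $m\sqrt n$ by turning pooling off. Theorem~\ref{thm:repair} holds at every coupling, because it uses two multipliers. \citet{wang} give a robust Thompson sampler for multi-armed tasks with a known bound on their dissimilarity. \citet{huch} analyze a mixed-effects sampler under a fixed recruitment schedule, assuming that its regularization bias is polylogarithmic.

Selection bias itself is classical. The notion of ignorability is due to \citet{rubin}. Random-effects estimators are biased when the effects correlate with the design \citep{mundlak}, and \citet{meng} stresses that a small selection correlation is magnified by the square root of the population size. In bandits, \citet{qin} show that Thompson sampling can be confounded by exogenous nonstationarity, and \citet{hamidi} show that a wrong prior can cause linear regret for a time exponential in $d$. In our lower bounds, each task is stationary, the prior is correct, and the dimension is fixed.

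Our upper bounds borrow several tools. These are the self-normalized inequality of \citet{abbasi}, the optimism arguments of \citet{agrawala,agrawalb} and \citet{abeille}, a projection bound used for misspecified linear models \citep{zanette}, and the Hellinger argument from density estimation \citep{zhang}.

\section{CONCLUSIONS}

We study hierarchical bandits in which the timing of the tasks depends on their parameters. This dependence can make the regret of \hierts\ nearly linear, and in multi-armed bandits it raises the exponent of $n$ by an amount that we determine. Sampling the hyper-parameter from a much wider distribution removes the problem and keeps the benefit of pooling.

Several questions remain. Theorem~\ref{thm:mab} is tight in the worst case over $K$ and $\sigma_q$, and we do not know the exponent for a given $K$ or for $n>m^4$. Our upper bounds are for one task per round. We also do not know if a sampler with closed-form Gaussian updates can avoid the factor $\sqrt\chi$ in Theorem~\ref{thm:repair}.

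\appendix

\section{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}

Doubling the actions and rewards does not change the behavior of the agent. So we work with $\sigma=1$ and actions $a_x=(1,xh)$ for $x=\pm1$. The agent takes $a_{X_t}$, where $X_t=\sign(\vartheta_{t,2})$.

We choose three small constants in order: first $w$, then $p$, and then $c$. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend on none of them. The assumptions imply $h^2\le c$, $\kappa_q\le cm$, and $\varepsilon^2m\ge1/c$. In particular, we may assume $h\le w$.

\subsection{Schedule}

Let $\E[U_s\mid\Theta]=\varepsilon\,\sign(\theta_{s,1})$ and $k=\lceil pm\rceil$. The schedule has three phases.
\begin{enumerate}
\item Serve each of the first $\lfloor m/2\rfloor$ tasks once. Let $x_s$ be the sign of the action in task $s$, and let $y_s$ be the reward. Call $s$ \emph{eligible} if $|y_s|\le w$. If either sign has fewer than $k$ eligible tasks, skip the next two phases.
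\item Repeat $k$ times. Draw a uniform sign $x$, and take the first eligible task $s$ with $x_s=x$ whose signal has not been read. Read $U_s$. If $U_s=x$, serve $s$ once more.
\item Serve each of the other $\lceil m/2\rceil$ tasks for $n$ consecutive rounds.
\end{enumerate}
All remaining rounds are served at the end, which can only add regret.

Let $D=\mathrm{diag}(1,h)$, $P_t=D^{-1}\bar\Sigma_t^{-1}D^{-1}$, $\psi_t=D^{-1}\phi_t$, and $b_t=D^{-1}g_t$. By Lemma~\ref{lem:innovation},
\begin{equation}
  P_t=D^{-2}+\sum_{\ell<t}\frac{\psi_\ell\psi_\ell\T}{v_\ell}, \qquad
  b_t=P_tD(\bar\mu_t-\mu_*)=-D^{-1}\mu_*+\sum_{\ell<t}\frac{\psi_\ell e_\ell}{v_\ell}.
  \label{eq:scaled}
\end{equation}
We follow $P_t$ and $b_t$ through the three phases, and freeze them as soon as the agent chooses $a_{+1}$ in Phase 3, before that reward is added.

Let $\cF$ be the current value of the filtration generated by $\mu_*$, the history, and the coins and signals used so far. If $U_s$ has not been read, then nothing in $\cF$ depends on $\theta_s$ except through the rewards of task $s$. Hence $\theta_s\mid\cF\sim\cN(\tilde\mu_{s,t}(\mu_*),\tilde\Sigma_{s,t})$.

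\subsection{Phase 1}

Let $E_1$ be the event that $\|\mu_*\|_2\le w$ and each sign has at least $k$ eligible tasks. We show that $\Prob(E_1)\ge p$ for a suitable $p$.

Let $p_0=\Prob(\|\mu_*\|_2\le w)$. Phase 1 is ignorable, so $\bar\mu_{t,2}=\E[\mu_{*,2}\mid H_t]$ is a martingale with second moment at most $1$. By Kolmogorov's inequality, $|\bar\mu_{t,2}|\le2/\sqrt{p_0}$ throughout the phase, except with probability $p_0/4$. In a new task, $\vartheta_{t,2}$ has mean $\bar\mu_{t,2}$ and variance at least $1$. Given $\cF$ and the action $a$, the reward is $\cN(a\T\mu_*,2+h^2)$. So while the bounds on $\mu_*$ and $\bar\mu_{t,2}$ hold, the next task is eligible with any given sign with conditional probability at least some $p_1=p_1(w)>0$. By Azuma's inequality,
\[
  \Prob\big(\|\mu_*\|_2\le w\text{ and each sign has at least }p_1m/4\text{ eligible tasks}\big)\ge\tfrac34p_0-2e^{-\Omega(p_1^2m)}.
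\]
Since $m\ge1/c$, we can take $p=\min\{p_0/2,p_1/8\}$.

In this phase, $\psi_t=(1,X_t)$ and $v_t\le3$. Therefore, on $E_1$ and after Phase 1, $P_t\succeq(2k/3)I_2$. It follows from \eqref{eq:scaled} that
\begin{equation}
  |\bar\mu_{t,1}|\le w+\frac{3\|b_t\|_2}{2k}, \qquad \kappa_q(\bar\Sigma_t)_{11}\le\frac{3\kappa_q}{2k}\le1.
  \label{eq:intercept}
\end{equation}

\subsection{Phase 2}

Fix a step on $E_1$, with coin $x$ and task $s$. Then
\[
  \tilde\Sigma_{s,t}=I_2-\frac{a_xa_x\T}{2+h^2}, \qquad \tilde\mu_{s,t}(\mu)=\mu+a_x\frac{y_s-a_x\T\mu}{2+h^2}.
\]
Let $X$ be the sign that the agent would choose if $s$ were served. Given $\cF$ and $x$, it is independent of $(\theta_s,U_s)$. The step changes $b_t$ by $\Delta=\mathbf 1\{U_s=x\}\psi e/v$, where $e$ is the innovation and
\[
  \psi=D^{-1}\tilde\Sigma_{s,t}a_X=(1/2,\ X-x/2)+O(h^2), \qquad v=3/2+O(h^2).
\]
Let $f$ be the conditional density of $\theta_{s,1}$. It is Gaussian with mean $O(w)$ and variance $1/2+O(h^2)$, so $f(0)=1/\sqrt\pi+O(w)$. Gaussian integration by parts gives
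\begin{align*}
  \E[\mathbf 1\{U_s=x\}e\mid\cF,x,X]
  &=\frac{x\varepsilon}2\,\E\big[\sign(\theta_{s,1})\,a_X\T(\theta_s-\tilde\mu_{s,t}(\mu_*))\mid\cF,x,X\big] \\
  &=x\varepsilon f(0)\,(\tilde\Sigma_{s,t}a_X)_1.
\end{align*}
We multiply by $\psi/v$ and average over $x$ and $X$, and get
\begin{equation}
  \E[\Delta\mid\cF]=\frac{\varepsilon}{3\sqrt\pi}\Big[\big(0,\ \E[xX\mid\cF]-1/2\big)+O(w)\Big].
  \label{eq:drift}
\end{equation}
Given $\mu_t$, the coordinate $\vartheta_{t,2}$ is Gaussian with mean $(2\mu_{t,2}+xh(y_s-\mu_{t,1}))/(2+h^2)$ and variance $2\kappa_0/(2+h^2)\ge2/3$. The law of $\mu_t$ does not depend on $x$. Since $\Phi$ is Lipschitz, \eqref{eq:intercept} yields
\begin{equation}
  |\E[xX\mid\cF]|=O\big(h\,\E[1+|\mu_{t,1}|\mid\cF]\big)=O\big(h(1+\|b_t\|_2/k)\big).
  \label{eq:corr}
\end{equation}

\subsection{Bias of the Hyper-Posterior}

In Phases 1 and 3, $e_t\sim\cN(0,v_t)$ given $\cF$ and the action. So $b_t$ has a drift only in Phase 2. Let $M_t$ be its martingale part. Each step of Phases 1 and 2 adds $O(1)$ both to the trace of $P_t$ and to the predictable quadratic variation of $M_t$. A task of Phase 3 that has taken only $a_{-1}$, and has done so $N$ times, has
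\begin{equation}
  W_{s,t}=\lambda\,a_{-1}a_{-1}\T, \qquad \lambda=N/(1+N(1+h^2))\in[0,1].
  \label{eq:rankone}
\end{equation}
Such a task adds at most $2$ to both quantities over all its rounds. Since $h^{-2}\le m$, we conclude that $P_t\preceq O(m)I_2$ and $\E\|M_t\|_2^2=O(m)$.

Let $E_2=\{\max_t\|M_t\|_2\le w\varepsilon k\}$. By Doob's inequality, $E_2$ fails with probability $O(m/(w\varepsilon k)^2)=O(c/(wp)^2)\le p/4$.

Now assume $E_1\cap E_2$. The initial value satisfies $\|b_1\|_2\le w\sqrt m\le w\varepsilon k$. Each drift \eqref{eq:drift} is $O(\varepsilon)$, so $\|b_t\|_2=O(k)$ at all times. Then \eqref{eq:corr} is $O(w)$. We sum \eqref{eq:drift} over the $k$ steps and get that, throughout Phase 3,
\[
  b_t=\frac{\varepsilon k}{6\sqrt\pi}\big[(0,-1)+O(w)\big].
\]
Every $\psi_\ell$ so far satisfies $|\psi_{\ell,2}|\le4|\psi_{\ell,1}|$, so $|(P_t)_{12}|\le4(P_t)_{11}$. Let $\tau_t=\mu_{*,2}-\bar\mu_{t,2}$. We solve \eqref{eq:scaled} and obtain
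\[
  h\tau_t=-(P_t^{-1})_{22}\Big(b_{t,2}-\frac{(P_t)_{12}}{(P_t)_{11}}b_{t,1}\Big)\ge(P_t^{-1})_{22}\frac{\varepsilon k}{12}
\]
for a small enough $w$, which we now fix. Moreover, $h^2(\bar\Sigma_t)_{22}=(P_t^{-1})_{22}=\Omega(1/m)$. Hence $\tau_t^2=\Omega(p^2\varepsilon^2/h^2)$ and $\tau_t^2/(\bar\Sigma_t)_{22}=\Omega(p^2\varepsilon^2m)$. By the assumptions of the theorem,
\begin{equation}
  \tau_t>0, \qquad \tau_t^2=\Omega(p^2\iota/c)\cdot\max\{\kappa_0,\ \kappa_q(\bar\Sigma_t)_{22}\}.
  \label{eq:bias}
\end{equation}

\subsection{Phase 3}

Let $E_3$ be the event that $|Y_t|\le1/h$ in all rounds. Since $|Y_t|\le\sqrt2\max_s\|\theta_s\|_2+|\eta_t|$ and $h^{-2}\ge\iota/c$, this event fails with probability at most $p/8$.

Consider a round of Phase 3 such that $a_{+1}$ was not taken earlier in the phase. Let $\bar y$ be the average past reward of its task, or $0$ if there is none. With $\lambda$ from \eqref{eq:rankone}, the second coordinate of $\tilde\mu_{s,t}(\mu_t)$ is
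\[
  (1-\lambda h^2)\mu_{t,2}+\lambda h(\mu_{t,1}-\bar y).
\]
Suppose that $E_1$ holds and that the bounds in $E_2$ and $E_3$ have held so far. By \eqref{eq:intercept} and \eqref{eq:bias}, the mean of $\vartheta_{t,2}$ is at most $-(1-h^2)\tau_t+O(1)\le-\tau_t/2$. Its variance is at most $5\max\{\kappa_0,\kappa_q(\bar\Sigma_t)_{22}\}$. So the agent takes $a_{+1}$ with conditional probability at most $e^{-\Omega(p^2\iota/c)}\le p/(8mn)$.

By a union bound, with probability at least $p/2$, we have $\|\mu_*\|_2\le w$ and the agent never takes $a_{+1}$ in Phase 3. Given $\|\mu_*\|_2\le w\le1/4$, each task of that phase has $\theta_{s,2}\ge1$ independently with probability at least $1/10$. So at least $m/40$ of them do, except with probability $e^{-\Omega(m)}\le p/4$. Each of these tasks loses at least $h$ per round in the original scale. Thus $\BR(m,n)\ge p\,hmn/160\ge c\,hmn$. \qed

\section{Proof of Theorem~\ref{thm:stable}}
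\label{app:stable}

Let $\Prob_0$ be the law of the process when the signals are replaced by independent fair signs. Under $\Prob_0$, the schedule is ignorable. The true law has density $\Lambda=\prod_s(1+u_sU_s)$ with respect to $\Prob_0$, where $u_s=\E[U_s\mid\Theta]$. For any $q\ge2$,
\begin{equation}
  \E_0\Lambda^q\le\cosh(q\varepsilon)^m\le e^{q^2\varepsilon^2m/2}.
  \label{eq:density}
\end{equation}
Let $R\ge0$ be the sum inside the expectation in $\BR(m,n)$. Under $\Prob_0$, we have $\|R\|_1\le B$ and $\|R\|_2\le2mnr$. Let $z=\log(2mnr/B)$. By H\"older's inequality and interpolation,
\[
  \E_0[\Lambda R]\le\|\Lambda\|_q\|R\|_{q/(q-1)}\le\|\Lambda\|_q\|R\|_1^{1-2/q}\|R\|_2^{2/q}\le B\exp\Big(\frac{q\varepsilon^2m}2+\frac{2z}q\Big).
\]
The claim follows with $q=2+2\sqrt{z/(\varepsilon^2m)}$. \qed

\section{Proof of Theorem~\ref{thm:mab}}

Let $L=\sqrt{2\log m}$, and let $x\in(0,1]$ solve $\alpha=2x+2x^2$. Then
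\[
  \rho:=1+\alpha\beta=(1+x)^2=1+\alpha-x^2,
\]
and we need to show that the regret has exponent $\rho$ in $m$.

The coordinates of $\vartheta_t$ are independent given the past. Suppose that task $s$ has pulled arm $i$ a total of $N_s$ times, with noise sum $Z_s$. Then the hyper-posterior of arm $i$ has variance and mean
\begin{equation}
  \bar\sigma^2=\Big(\sigma_q^{-2}+\sum_s\frac{N_s}{N_s+1}\Big)^{-1}, \qquad
  \bar\mu=\bar\sigma^2\sum_s\frac{N_s\theta_{s,i}+Z_s}{N_s+1}.
  \label{eq:mab}
\end{equation}
In task $s$, the sample $\vartheta_{t,i}$ has mean $(\bar\mu+N_s\theta_{s,i}+Z_s)/(N_s+1)$ and variance $1/(N_s+1)+\bar\sigma^2/(N_s+1)^2$.

\subsection{Upper Bound}

Here the hidden constants may depend on $K$ and $\sigma_q$. We generate the noise from independent tapes: the $j$-th distinct task to pull arm $i$ reads tape $(i,j)$. This does not change the law of the process. Let $V_{i,j}=\max_{N\le n}Z_{i,j,N}^2/N$, where $Z_{i,j,N}$ is the sum of the first $N$ entries of the tape.

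\paragraph{Reduction.}
With probability $1-O(m^{-12})$, all $|\theta_{s,i}|$ and $\sqrt{V_{i,j}}$ are $O(L)$, and all samples are within $O(L)$ standard deviations of their means. The complement adds $O(1)$ to the regret, by the Cauchy--Schwarz inequality. On this event, \eqref{eq:mab} gives $|\bar\mu|=O(L)$, and so
\begin{equation}
  |\vartheta_{t,a}-\theta_{S_t,a}|=O(L)/\sqrt{N_{t,a}+1},
  \label{eq:crude}
\end{equation}
where $N_{t,a}$ is the number of earlier pulls of arm $a$ in task $S_t$.

Fix arm $i$. It suffices to bound the regret in the tasks where $i$ is optimal. At most $m^{1-x^2}$ tasks have $\xi_{s,i}>xL$ in expectation, and they contribute $m^{\rho+o(1)}$. Call the other tasks with optimal arm $i$ \emph{regular}. Call a round of a regular task $s$ \emph{quiet} if $\vartheta_{t,a}<\theta_{s,i}$ for all $a\ne i$. If arm $a\ne i$ is pulled, the regret is
\[
  (\theta_{s,i}-\vartheta_{t,a})+(\vartheta_{t,a}-\theta_{s,a}).
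\]
By \eqref{eq:crude}, the second terms sum to $O(Lm\sqrt n)\le m^{\rho+o(1)}$. The first term is positive only in a quiet round, where it is at most $\theta_{s,i}-\vartheta_{t,i}$. Let $q_t$ be the probability that round $t$ is quiet, given $\Theta$, the past, and $S_t$. It remains to show that $\E F\le m^{\rho+o(1)}$, where
\[
  F=\sum_{t:\,S_t\text{ regular}}q_t/\sqrt{N_{t,i}+1}.
\]

\paragraph{Probability of optimism.}
Let $p_t$ be the probability of $\vartheta_{t,i}\ge\theta_{S_t,i}$, under the same conditioning. A round of a regular task $s$ has \emph{rank} $j$ if $s$ has already pulled arm $i$ and was the $j$-th task to do so, or if $s$ has not pulled it and exactly $j-1$ tasks have. Let $T_j$ be the largest value of $\min\{mn,1/p_t\}$ over the rounds of rank $j$, or $0$ if there are none. We claim that, uniformly in $j\in[m]$,
\begin{equation}
  \E T_j\le m^{(x+y)^2+o(1)}, \qquad\text{where } j=m^{1-y^2},\ y\in[0,1].
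  \label{eq:wait}
\end{equation}

We drop the index $i$ and fix $\lambda\in(0,1)$. Split $[n]$ into geometric blocks of ratio $\lambda^{-1/2}$ and apply the Gaussian maximal inequality in each. This gives $\Prob(V_j>u)=O_\lambda(\log n)\,e^{-\sqrt\lambda u/2}$. Hence $\E e^{\lambda V_j/2}=e^{\lambda b/2}$ for some $b=O_\lambda(\log\log m)$.

Let $z=1+yL$ and $Q=\sum_{s'\in[m]}(-\xi_{s'}-z)_+^2$. Direct integration gives
\[
  \E e^{(-\xi_{s'}-z)_+^2/2}\le1+\frac{e^{-z^2/2}}{z\sqrt{2\pi}}\le1+\frac jm,
\]
so $\E e^{Q/2}\le e^j$. Define
\[
  R=\frac{\mu_*^2}{\sigma_q^2}+(Q-2j)_++\sup_{k\ge j-1}\Big(\sum_{l\le k+1,\ l\ne j}(V_l-b-2)\Big)_+.
\]
The three terms are independent of each other and of $V_j$. Their exponential moments of order $\lambda/2$ are at most $(1-\lambda)^{-1/2}$, $2$, and $1+\sum_{k\ge0}e^{-\lambda k}$. So $\E e^{\lambda R/2}=O_\lambda(1)$.

Take a round of rank $j$ in task $s$. Suppose that $k$ other tasks have pulled the arm. Then $k\ge j-1$, and these tasks read the tapes $l\le k+1$ with $l\ne j$. Let $\nu$ and $\tau^2$ be the mean and variance in \eqref{eq:mab} when task $s$ is left out. Let $\omega_{s'}=N_{s'}/(N_{s'}+1)\ge1/2$. With sums over the $k$ other tasks,
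\[
  \mu_*-\nu=\tau^2\Big(\frac{\mu_*}{\sigma_q^2}-\sum_{s'}\omega_{s'}\Big(\xi_{s'}+\frac{Z_{s'}}{N_{s'}}\Big)\Big)
  \le z+\tau\Big(\frac{\mu_*^2}{\sigma_q^2}+Q+\sum_{l\le k+1,\ l\ne j}V_l\Big)^{1/2}.
\]
Here we use $-\xi_{s'}\le z+(-\xi_{s'}-z)_+$, then the Cauchy--Schwarz inequality with weights $\sigma_q^{-2}$ and $\omega_{s'}$, which sum to $\tau^{-2}$, and finally $\frac N{N+1}(u+u')^2\le u^2+Nu'^2$.

The expression under the root is at most $R+(b+4)(k+1)$, and $\tau^2(k+1)\le\max\{\sigma_q^2,2\}$. Since $s$ is regular, we get
\[
  \theta_s-\nu\le z'+\tau\sqrt R, \qquad z'=(x+y)L+O_\lambda\big(\sqrt{\log\log m}\big).
\]
The law of $\vartheta_{t,i}$ is the Gaussian update of the prior $\cN(\nu,1+\tau^2)$ by the $N_s$ rewards of task $s$. Let $\omega=1/(1+\tau^2)$. Measured in standard deviations, $\theta_s$ exceeds the mean of this law by
\[
  \frac{\omega(\theta_s-\nu)-Z_s}{\sqrt{\omega+N_s}}\le\sqrt{\omega(\theta_s-\nu)_+^2+V_j}\le\sqrt{z'^2+R+V_j},
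\]
where both steps use the Cauchy--Schwarz inequality. The right-hand side is the same in all rounds of rank $j$. Since $\Phi(-u)^{-\lambda^2}=O_\lambda(e^{\lambda u^2/2})$ for $u\ge0$,
\[
  \E T_j\le(mn)^{1-\lambda^2}\,O_\lambda\big(\E e^{\lambda(z'^2+R+V_j)/2}\big)\le(mn)^{1-\lambda^2}m^{(x+y)^2+o(1)}.
\]
As $\lambda<1$ is arbitrary, this proves \eqref{eq:wait}.

\paragraph{Summation.}
Group the rounds of rank $j$ by the value $N$ of $N_{t,i}$, and let $f_{j,N}$ be the sum of $q_t$ over the group. A pull of arm $i$ in a round of the group ends the group. By the independence of the coordinates of $\vartheta_t$, such a pull has conditional probability at least $p_tq_t$. So the sum of $p_tq_t$ over the group exceeds $u+1$ with probability at most $e^{-u}$. By a union bound, $f_{j,N}=O(\log m)\,T_j$ for all $j$ and $N$, except with probability $1/(mn)$. The exception adds at most $1$ to $\E F$.

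The groups of rank $j$ with $N\ge1$ belong to one task, so $\sum_{N\ge1}f_{j,N}\le n$. By the Cauchy--Schwarz inequality, rank $j$ contributes to $F$ at most
\[
  f_{j,0}+\Big(n\sum_{N=1}^{n-1}\frac{f_{j,N}}{N+1}\Big)^{1/2}=O(\log m)\big(T_j+\sqrt{nT_j}\big).
\]
By \eqref{eq:wait} and Jensen's inequality, the expectation of the right-hand side is at most
\[
  \frac{m^{o(1)}}j\Big(m^{1-y^2+(x+y)^2}+m^{1-y^2+\alpha/2+(x+y)^2/2}\Big).
\]
The first exponent is $1+x^2+2xy\le\rho$. The second is at most $1+\alpha/2+x^2=1+x+2x^2\le\rho$, because $x\le1$. Summing over $j$ proves part (a).

\subsection{Lower Bound}

Fix a small $\delta\in(0,x/10)$. It suffices to prove a lower bound of $m^{\rho-O(\delta)}$, where the hidden constant is universal. Let
\[
  k=\lceil2/\delta\rceil, \qquad K=1+\lceil16/\delta^2\rceil, \qquad \sigma_q^2=(4kK+1)/\delta, \qquad z=(1+x-2\delta)L.
\]
With probability at least $m^{-1/\sigma_q^2-o(1)}$, we have $|\mu_{*,1}+(x-\delta)L|\le1$ and $|\mu_{*,a}|\le1$ for all $a\ge2$. We condition on such a $\mu_*$.

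Call task $s$ a \emph{decoy} if $\theta_{s,1}\in[-z-1,-z]$. Call it a \emph{target} if $\theta_{s,1}\ge2$ and $|\theta_{s,a}|\le1$ for all $a\ge2$. These events have probabilities $m^{-(1-\delta)^2+o(1)}$ and $m^{-(x-\delta)^2+o(1)}$. So with probability $1-o(1)$, there are at least $k$ decoys and $m^{1-(x-\delta)^2+o(1)}$ targets. The schedule then has three phases, and serves the remaining rounds at the end.

\paragraph{Phase 1.}
Serve $k$ decoys once each. We require that each pulls arm $1$, with noise in $[-1,1]$. As long as this has happened, $\vartheta_{t,1}\ge-z-2$ with probability at least $1/2$. Each other sample is $\cN(0,1+\sigma_q^2)$, and is below $-z-2$ with probability at least $m^{-4/\sigma_q^2-o(1)}$. So the phase succeeds with probability at least $m^{-4kK/\sigma_q^2-o(1)}$. By \eqref{eq:mab}, arm $1$ then has $\bar\mu\le-(1-\delta)(z-1)$ and $\bar\sigma^2\le\delta$.

\paragraph{Phase 2.}
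Serve $K-1$ targets once each. We require that they pull arms $2,\dots,K$ in order, with noise in $[-1,1]$. In each of these rounds, the sample of the required arm is $\cN(0,1+\sigma_q^2)$, and all other samples have means at most $2$. So the phase succeeds with a probability bounded below independently of $m$. From then on, all samples have variances at most $3$.

\paragraph{Phase 3.}
Serve the other targets one after another. Leave a target after $n$ rounds, or as soon as $|Z_s|/(N_s+1)>L^{3/4}$ for one of its arms.

Use new noise tapes in this phase, indexed as before, and let $D_{a,j}=\sup_N|Z_{a,j,N}|/(N+1)$. These variables are i.i.d.\ and integrable, and their law does not depend on $m$. By the strong law of large numbers, with probability $1-o(1)$,
\[
  \sum_{j\le J}D_{a,j}\le J\sqrt L \qquad\text{for all } a \text{ and } J.
\]
On this event, at most a fraction $KL^{-1/4}$ of the targets are left early, so the phase lasts at least $m^\rho$ rounds. Also, \eqref{eq:mab} gives $|\bar\mu|\le2+2\sqrt L$ for each arm $a\ge2$. So the samples of these arms have means at least $-2L^{3/4}$ in all rounds of the phase.

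In a round with such means, all $K-1$ samples are below $-\delta L$ with probability at most $m^{-(K-1)\delta^2/3+o(1)}\le m^{-5}$. Until arm $1$ is pulled again, its sample exceeds $-\delta L$ with probability at most
\[
  \exp\Big(-\frac{((1-\delta)(z-1)-\delta L)^2}{2(1+\delta)}\Big)\le m^{-\rho+O(\delta)}.
\]
Since $\rho\le4$, a union bound shows that, with probability $1-o(1)$, arm $1$ is not pulled in the first $m^{\rho-O(\delta)}$ rounds of the phase. Each of these rounds has regret at least $1$. All earlier requirements hold together with probability at least $m^{-(4kK+1)/\sigma_q^2-o(1)}=m^{-\delta-o(1)}$. This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:repair}}

We use the filtration that includes $\Theta$ and the randomness of the schedule. In it, $\eta_t$ is still standard normal given the past, $S_t$, and $A_t$. Since $G_{s,t}\preceq n\sigma^{-2}I_d$, we have
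\begin{equation}
  W_{s,t}\preceq\bar W, \qquad \log\det(\Sigma_0\tilde\Sigma_{s,t}^{-1})\le\gamma_0, \qquad \log\det(\Sigma_q\bar\Sigma_t^{-1})\le\gamma_q.
  \label{eq:gains}
\end{equation}

We need two facts about $V_t=V+\sum_{\ell<t}z_\ell z_\ell\T$, where $V\succ0$. The first is Theorem 1 of \citet{abbasi}. If the vectors $z_\ell$ are predictable and the scalars $u_\ell$ are conditionally $1$-sub-Gaussian, then with probability at least $1-\delta$, for all $t$,
\begin{equation}
  \Big\|\sum_{\ell<t}z_\ell u_\ell\Big\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V}+2\log\frac1\delta.
  \label{eq:selfnorm}
\end{equation}
The second is that, for arbitrary reals $u_\ell$, the left-hand side is at most $\sum_{\ell<t}u_\ell^2$. This holds because the matrix $(z_\ell\T V_t^{-1}z_{\ell'})_{\ell,\ell'<t}$ has norm at most $1$. We take $\delta=(mn)^{-3}$.

\subsection{Task Ellipsoid}

Let $Z_{s,t}=\sigma^{-1}\sum A_\ell\eta_\ell$, with the sum over the rounds $\ell<t$ of task $s$. Then
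\begin{equation}
  \theta_s-\tilde\mu_{s,t}(\mu_*)=\tilde\Sigma_{s,t}(\Sigma_0^{-1}\xi_s-Z_{s,t}).
  \label{eq:taskerror}
\end{equation}
By \eqref{eq:selfnorm} and a chi-squared tail bound, with probability at least $1-2m\delta$, for all $s$ and $t$,
\begin{equation}
  \|\theta_s-\tilde\mu_{s,t}(\mu_*)\|_{\tilde\Sigma_{s,t}^{-1}}^2\le2\|\xi_s\|_{\Sigma_0^{-1}}^2+2(\gamma_0+6\iota)\le\kappa_0/2.
  \label{eq:ell1}
\end{equation}

\subsection{Hyper-Parameter Ellipsoid}

By \eqref{eq:taskerror}, $e_t=\sigma\eta_t+\phi_t\T\xi_s-\zeta_t$, where $s=S_t$ and $\zeta_t=A_t\T\tilde\Sigma_{s,t}Z_{s,t}$. We substitute this into Lemma~\ref{lem:innovation} and apply the two facts with $z_\ell=\phi_\ell/\sqrt{v_\ell}$ and $V_t=\bar\Sigma_t^{-1}$. The first fact handles $\sigma\eta_\ell/\sqrt{v_\ell}$, and the second handles the other two terms. By Lemma~\ref{lem:innovation} and \eqref{eq:gains}, the sum of $(\phi_\ell\T\xi_s)^2/v_\ell$ over the rounds of task $s$ is at most $\|\xi_s\|_{\bar W}^2$. So with probability at least $1-\delta$, for all $t$,
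\[
  \|\bar\mu_t-\mu_*\|_{\bar\Sigma_t^{-1}}\le\|\mu_*-\mu_q\|_{\Sigma_q^{-1}}+\sqrt{\gamma_q+6\iota}+\Big(\sum_s\|\xi_s\|_{\bar W}^2\Big)^{1/2}+\Big(\sum_{\ell=1}^{mn}\frac{\zeta_\ell^2}{v_\ell}\Big)^{1/2}.
\]
The square of the first term is $O(d+\iota)$ with probability at least $1-\delta$. The sum in the third term is a weighted chi-squared variable. Its weights are at most $1$, and its mean is $m\,\mathrm{tr}(\Sigma_0\bar W)\le m\gamma_0$. By a Chernoff bound, it is at most $2m\gamma_0+12\iota$ with probability at least $1-\delta$.

For the last term, let $\Lambda_t$ be the ratio of the densities of $\cN(\zeta_t,v_t)$ and $\cN(0,\sigma^2)$ at $\sigma\eta_t$. The numerator is the predictive density of a linear model with prior $\cN(0,\Sigma_0)$ that is fitted to the noise of task $s$. So the product of $\Lambda_t$ over the rounds of task $s$ is a ratio of marginal likelihoods. With the final values of $Z_{s,t}$ and $\tilde\Sigma_{s,t}$, it equals
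\[
  \exp\big(\|Z_{s,t}\|_{\tilde\Sigma_{s,t}}^2/2\big)\det(\Sigma_0\tilde\Sigma_{s,t}^{-1})^{-1/2}\ge e^{-\gamma_0/2}.
\]
The conditional expectation of $\sqrt{\Lambda_t}$ is the Hellinger affinity of the two Gaussians, which is at most $\exp(-\zeta_t^2/(4(\sigma^2+v_t)))\le\exp(-\zeta_t^2/(8v_t))$. Therefore $\E\prod_t\sqrt{\Lambda_t}\,e^{\zeta_t^2/(8v_t)}\le1$. By Markov's inequality, $\sum_t\zeta_t^2/v_t\le2m\gamma_0+24\iota$ with probability at least $1-\delta$.

Altogether, with probability at least $1-4\delta$,
\begin{equation}
  \|\bar\mu_t-\mu_*\|_{\bar\Sigma_t^{-1}}^2\le\kappa_q/2.
  \label{eq:ell2}
\end{equation}

For an $\varepsilon$-informed schedule, we can use the law $\Prob_0$ from Appendix~\ref{app:stable} instead. Under it, the left-hand side of \eqref{eq:ell2} is chi-squared with $d$ degrees of freedom. By \eqref{eq:density} with $q=2$, $\Prob(E)\le e^{\varepsilon^2m}\sqrt{\Prob_0(E)}$ for any event $E$. So when $\kappa_q\ge C(d+\varepsilon^2m+\iota)$, \eqref{eq:ell2} fails in any given round with probability at most $\delta$.

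\subsection{Regret}

Let $E_t$ be the event that \eqref{eq:ell1} and \eqref{eq:ell2} hold in round $t$. It is determined before $\vartheta_t$ is drawn, and it fails with probability $O((mn)^{-2})$. By the Cauchy--Schwarz inequality, the failures add $O(r)$ to the total regret.

Let $s=S_t$. Note that $\hat\mu_t-\tilde\mu_{s,t}(\mu_*)=\tilde\Sigma_{s,t}\Sigma_0^{-1}(\bar\mu_t-\mu_*)$. So on $E_t$, by \eqref{eq:split}, every $a$ satisfies
\begin{equation}
  |a\T(\theta_s-\hat\mu_t)|\le\sqrt{\kappa_0/2}\,\|a\|_{\tilde\Sigma_{s,t}}+\sqrt{\kappa_q/2}\,\|\Sigma_0^{-1}\tilde\Sigma_{s,t}a\|_{\bar\Sigma_t}\le\|a\|_{\hat\Sigma_t}.
  \label{eq:conf}
\end{equation}
Let $\E_t$ be the expectation over $\vartheta_t$ only. Define
\[
  J(\theta)=\max_{a\in\cA}a\T\theta, \qquad \Gamma_t=\sup_{a\in\cA\setminus\{0\}}|a\T(\vartheta_t-\hat\mu_t)|/\|a\|_{\hat\Sigma_t}.
\]
The variable $\Gamma_t$ is a supremum of at most $|\cA|$ absolute standard normals. It is also at most the norm of a standard normal vector in $\mathbb{R}^d$. Hence $\E_t\Gamma_t^2=O(\chi)$ and $\E\max_t\Gamma_t=O(\sqrt{\chi+\iota})$.

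Apply \eqref{eq:conf} to the optimal action. It shows that $J(\vartheta_t)\ge J(\theta_s)$ with probability at least $\Phi(-1)$. By Markov's inequality,
\[
  \Phi(-1)\big(J(\theta_s)-J(\hat\mu_t)\big)\le\E_t\big(J(\vartheta_t)-J(\hat\mu_t)\big)_+\le\E_t\big[\Gamma_t\|A_t\|_{\hat\Sigma_t}\big].
\]
Moreover, $\E_tJ(\vartheta_t)\ge J(\hat\mu_t)$ by convexity, and $J(\vartheta_t)-A_t\T\theta_s\le(1+\Gamma_t)\|A_t\|_{\hat\Sigma_t}$ by \eqref{eq:conf}. We add these bounds over all rounds and get
\[
  \BR(m,n)\le O(r)+O(1)\,\E\sum_t(1+\Gamma_t)\Big(\sqrt{\kappa_0}\,\|A_t\|_{\tilde\Sigma_{S_t,t}}+\sqrt{\kappa_q}\,\|\phi_t\|_{\bar\Sigma_t}\Big).
\]

As in \citet{hong}, the two log-determinants telescope. By \eqref{eq:gains} and Lemma~\ref{lem:innovation},
\[
  \sum_t\log(v_t/\sigma^2)\le m\gamma_0, \qquad \sum_t\log\big(1+\|\phi_t\|_{\bar\Sigma_t}^2/v_t\big)\le\gamma_q.
\]
Since $v_t\le v_0$ and $u/(1+u)\le\log(1+u)$, the first bound gives $\sum_t\|A_t\|_{\tilde\Sigma_{S_t,t}}^2\le v_0m\gamma_0$. By the second, at most $2\gamma_q$ rounds have $\|\phi_t\|_{\bar\Sigma_t}^2>v_t$, and $\|\phi_t\|_{\bar\Sigma_t}^2$ sums to at most $2v_0\gamma_q$ over the other rounds. The Cauchy--Schwarz inequality turns these two sums into the first term of the theorem.

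It remains to bound $\|\phi_t\|_{\bar\Sigma_t}$ in the exceptional rounds. For $\kappa_0=\kappa_q=1$, \eqref{eq:split} is a Gaussian posterior variance for a fixed design, so it is at most the prior variance. Thus $\|\phi_t\|_{\bar\Sigma_t}^2\le\lambda_1(\Sigma_0+\Sigma_q)\le r^2$. These rounds contribute $O(\gamma_qr\sqrt{\kappa_q(\chi+\iota)})$, which completes the proof. \qed

\section{Proof of Corollary~\ref{cor:single}}

If $\kappa\iota\le cm$, apply Theorem~\ref{thm:collapse} with $\varepsilon=1$ and $h^2=1/m$. The regret is at least $c\sqrt m\,n\ge c\,m^{3/2}\sqrt n$.

Otherwise, take $h^2=\min\{1,\kappa/n\}$ and the round-robin schedule. Then $(\tilde\Sigma_{s,t})_{22}\ge1/(1+nh^2)\ge1/(2\kappa)$, so $\vartheta_{t,2}$ has variance at least $1/2$. The schedule is ignorable, so $\hat\mu_{t,2}=\E[\theta_{S_t,2}\mid H_t]$ has second moment at most $2$. Since $\theta_{S_t,2}\sim\cN(0,2)$, the event that $|\theta_{S_t,2}|\ge1/2$ and $|\hat\mu_{t,2}|\le2$ has probability at least $0.7-0.5=0.2$. On this event, the agent takes the wrong action with probability at least $\Phi(-2\sqrt2)$, and then loses at least $h/2$. Hence $\BR(m,n)=\Omega(hmn)=\Omega(m^{3/2}\sqrt{n/\iota})$. \qed

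\end{document}
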